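# IRRELEVANT FEEDBACK CAN COLLAPSE BILEVEL REWARD SHAPING WITH A GROUP BASELINE: SHARP BOUNDS FOR TABULAR ANSWER TASKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bilevel Agentic Reward Shaping (BARS) extends earlier reward learning methods by adding the indirect term of the hypergradient. Its convergence theorem covers an idealized estimator of this term, whereas its implementation compares rollouts of the same prompt. We determine the cost of this substitution on *answer tasks*, where an agent receives random tool feedback and then answers correctly or incorrectly. We assume a tabular reward model and an exact lower-level step. For the mean dynamics of the cross-entropy update, we find the worst-case success rate for every weight on the indirect term, up to a factor $1+o(1)$ as the KL coefficient $\beta$ tends to zero. At the weight used by BARS, with $T$ turns and discount $\gamma$, success can fall from almost one to $(\frac12+o(1))\gamma^{T-1}\beta\log_2(1/\beta)$, and no further. The feedback can be pure noise. In fact, every nonuniform noise distribution causes a long-run failure rate that does not vanish with $\beta$. We also treat the sampled update, including its preference loss, at the reported values of $\beta$, $\gamma$, group size and loss weight. On a two-turn task, with stochastic gradient steps proportional to $1/\sqrt K$, success falls from above $1-10^{-80}$ to below $0.35$ with probability tending to one as the number of iterations $K$ grows.

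## 1 INTRODUCTION

Language model agents are often trained with one success signal at the end of a long interaction. PRIME (Cui et al., 2025) and iStar (Liu et al., 2026) supplement this signal with a dense reward fitted to the current policy's rollouts. BARS (Anonymous, 2027) observes that the reward also determines which rollouts are collected, and adds the resulting *indirect term* to the reward gradient.

BARS comes in two forms. Its Algorithm 1 uses expectations conditioned on every visited state and has an $O(1/\sqrt K)$ stationarity guarantee. Its Algorithm 2, used in all its experiments, replaces them by averages over a group of rollouts of the same prompt. The authors note that their guarantee does not directly apply to this form. This leaves open how much of the indirect term such rollouts can safely supply.

The difficulty is that a group mixes two sources of variation: the agent's choices and the environment's feedback. If a correct answer happens to have a slightly higher loss after one feedback value, the update lowers its reward. This raises its loss further. The process can continue until the shaping reward cancels the outcome reward.

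We analyze this effect on answer tasks with a tabular reward model and an exact lower-level step. Our contributions are as follows.

**1. Sharp Success Bound.** For the mean cross-entropy dynamics, we give asymptotically matching bounds on worst-case success as $\beta\to0$, uniformly in the weight on the indirect term. Without discounting, they apply to every estimator that sees only rewards, reward gradients and outcomes, and recovers a fixed fraction of that term on deterministic tasks. The largest safe fraction is asymptotically $(0.8585\ldots)\beta$.

**2. Generic Failure.** For these dynamics at the BARS weight and small $\beta$, every nonuniform distribution of irrelevant feedback causes persistent failure. For a biased coin we identify the limiting success rate and show that the true hypergradient remains of order at least $1/\beta$. The stationarity guarantee therefore does not carry over to these dynamics.

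**3. Collapse of the Sampled Update.** We prove collapse for the complete practical estimator, with sampling and the preference loss, at $\beta=0.005$, $\gamma=0.999$, loss weight $0.1$ and group size $8$. Deleting the indirect terms prevents it.

## 2 RELATED WORK

**Reward Learning and Bilevel RL.** Yuan et al. (2024) learn log-likelihood-ratio process rewards from outcomes, and PRIME and iStar train such rewards online. Bilevel RL has stationarity and sample complexity guarantees for suitably constructed gradient estimators (Chakraborty et al., 2024; Gaur et al., 2025; Saxena et al., 2026). Kudo et al. (2026) study hypergradient estimation with an entropy-regularized follower. We know of no earlier bound on the success rate under the group estimator of BARS.

Other failures of coupled learning arise from the incentives of a predictor (Oesterheld et al., 2023), from ignoring the policy's effect on the reward model (Gauthier et al., 2026), or from nonstationary rewards (Jayakody et al., 2026). In our tasks, exact descent on the cross-entropy objective is safe, so the failure comes from the estimator.

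**Baselines and Environment Randomness.** The group baseline comes from GRPO (Shao et al., 2024). The closest analysis is by Arnal et al. (2025). They show that off-policy REINFORCE with a fixed behavior policy changes its limit sharply when the baseline crosses that policy's value. The same dependence on the baseline appears here, but the sampling policy, losses and baseline all move with the learned reward.

Mistaking environment randomness for a choice is a known problem in control as inference (Levine, 2018) and return-conditioned learning (Paster et al., 2022). The proof of Proposition 2 uses this idea.

## 3 PRELIMINARIES

Let $T\ge2$, $\gamma\in(0,1]$, $\beta\in(0,1)$ and $c=\gamma^{T-1}$. Logarithms are natural unless marked, and $\sigma$ is the sigmoid. At turn $h$, BARS uses the reward
$$r_\theta(s_h,a_h)=r_{\rm succ}(s_h,a_h)+\gamma^{1-h}\log\frac{\pi_\theta(a_h|s_h)}{\pi_{\rm ref}(a_h|s_h)},$$
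where $r_{\rm succ}\in\{0,1\}$ is paid at turn $T$. The lower-level policy $\pi_{r_\theta}$ maximizes discounted reward with a per-turn KL penalty of weight $\beta$ relative to $\pi_{\rm ref}$.

A trajectory has total reward $z=\sum_h\gamma^{h-1}r_\theta(s_h,a_h)$. Its cross-entropy (CE) loss $l$ is $\log(1+e^{-z})$ on success and $\log(1+e^z)$ on failure. The upper level minimizes $L(\theta)=E_{\pi_{r_\theta}}[l]$ plus $\lambda$ times a preference (DPO) loss. The CE hypergradient is
$$\nabla L=\underbrace{E[\nabla l]}_{\text{direct}}+\underbrace{E[l\,\nabla\log\pi_{r_\theta}]}_{\text{indirect}}.$$

## 4 PROBLEM FORMULATION

### 4.1 Answer tasks

An *answer task* has one prompt. In each of the first $T-1$ turns, the only action is a tool call. The combined feedback $f$ takes finitely many values, with probabilities $w_f>0$. At turn $T$ the agent answers correctly ($+$) or incorrectly ($-$), and $\pi_{\rm ref}(+|f)=\rho_f\in(0,1)$. The feedback is *pure noise* if all $\rho_f$ equal one number $\rho$.

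The reward model is tabular and starts at $\pi_{\rm ref}$, which corresponds to $\theta=0$. Writing $q_f=\pi_\theta(+|f)$, we have
$$\operatorname{logit}q_f=\operatorname{logit}\rho_f+\theta_f,\qquad z_f^+=c+\log\frac{q_f}{\rho_f},\qquad z_f^-=\log\frac{1-q_f}{1-\rho_f}.$$
Thus $z_f^+-z_f^-=c+\theta_f$, and shaping cancels the outcome reward at $\theta_f=-c$. The probability $p_f=\pi_{r_\theta}(+|f)$ satisfies
$$\operatorname{logit}p_f=\operatorname{logit}\rho_f+u_f,\qquad u_f=\frac{c+\theta_f}{c\beta}.\tag{1}$$
Since there is only one decision, one step of soft policy iteration computes this policy exactly.

Let $l_f^\pm$ be the two CE losses and $L_f=p_fl_f^++(1-p_f)l_f^-$. Then $L=\sum_fw_fL_f$, and the success rate is $S=\sum_fw_fp_f$. Before any reward learning, $1-p_f(0)\le e^{-1/\beta}/\rho_f$.

### 4.2 The group estimator

For a group of $m\ge2$ rollouts, equation (33) of Anonymous (2027) becomes
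$$\hat g_{\rm ce}=\frac1m\sum_j\Big[\nabla l_j+\kappa_0l_j\Big(\nabla z_j-\frac1m\sum_i\nabla z_i\Big)\Big],\qquad \kappa_0=\frac1\beta\sum_{h=0}^{T-1}\gamma^{-h}.\tag{2}$$
Suppose the group has $n_+$ successes, indexed by $i$, and $n_-$ failures, indexed by $i'$. With pair losses $d_{ii'}=\log(1+e^{z_{i'}-z_i})$, their equation (34) becomes
$$\hat g_{\rm dpo}=\frac1{n_+n_-}\sum_{i,i'}\Big[\nabla d_{ii'}+\kappa_0d_{ii'}\Big(\nabla z_i+\nabla z_{i'}-\frac2m\sum_j\nabla z_j\Big)\Big].\tag{3}$$
It is defined to be zero if $n_+n_-=0$.

## 5 ALGORITHM AND SUCCESS GUARANTEE

We first take $\lambda=0$ and study the *mean dynamics* with weight $\kappa>0$:
$$\dot\theta=-E[\nabla l]-\kappa\operatorname{Cov}(l,\nabla z),\qquad\theta(0)=0.\tag{4}$$
The mean of (2) corresponds to $\kappa=\kappa_{\rm BARS}:=\frac{m-1}m\kappa_0$.

The true indirect term involves only the covariance conditional on $f$. Coordinate $f$ of the covariance in (4) contains the additional term
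$$w_f(L_f-L)(p_f-q_f).$$
An on-policy score has conditional mean zero, so ordinary policy gradients have no such term. Here the score belongs to the reward model while the samples come from the policy. Without this term, learning is safe.

**Proposition 1.** *On every answer task, $S$ never falls below its value at $\theta=0$ under either of the following:*

*(i) the exact flow $\dot\theta=-\nabla L$;*

*(ii) sampled descent on $\hat g_{\rm ce}+\lambda\hat g_{\rm dpo}$ with $\kappa_0$ replaced by zero, for any $\lambda\ge0$ and any positive step sizes.*

To state the main result, define
$$l_0=\log(1+e^{-c}),\qquad\kappa^*=\frac{\sigma(-c)}{l_0},$$
$$R(\beta,\kappa)=\min\Big\{1,\ \max\Big\{\frac{\kappa^*}{\kappa},\ \frac{c\beta\log(1/\beta)+1/\kappa}{2\log2}\Big\}\Big\}.$$
For $c=1$ we have $\kappa^*=0.8585\ldots$

**Theorem 1.** *Fix $c\in(0,1]$ and $\xi\in(0,1)$. There is $\beta_0>0$ such that, for all $\beta\le\beta_0$ and all $\kappa>0$, the dynamics (4) satisfy the following.*

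*(i) On every answer task and at every time, $S(t)\ge(1-\xi)R(\beta,\kappa)\min_fp_f(0)$.*

*(ii) Some pure-noise answer task has $\min_fp_f(0)\ge1-e^{-1/\beta}/\beta$ and $S(t)\le(1+\xi)R(\beta,\kappa)$ for all sufficiently large $t$.*

*Moreover, if $\kappa\le\kappa^*$, then $S(t)\ge S(0)$ on every answer task, for every $\beta\in(0,1)$.*

The first term in the maximum is the successful mass needed to start pushing other correct answers down. The second is the mass needed to keep pushing once those answers start to be replaced by failures. For fixed $T,\gamma,m$,
$$R(\beta,\kappa_{\rm BARS})=\big(\tfrac12+o(1)\big)\,\gamma^{T-1}\beta\log_2(1/\beta).$$
The leading term does not depend on the group size.

The trade-off is not specific to formula (2). Call an estimator *feedback-blind* if it depends on the task only through the outcomes, per-turn rewards and per-turn reward gradients of independent rollouts from $\pi_{r_\theta}$.

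**Proposition 2.** *Let $\gamma=1$ and $\omega>0$. Suppose a feedback-blind estimator has mean "direct term $+\ \omega\,\times$ indirect term" on every deterministic $T$-turn task with a smooth parameterization $\pi_\theta$. Then its mean dynamics on answer tasks are (4) with $\kappa=\omega/\beta$.*

Theorem 1(ii) therefore applies to every feedback-blind estimator that is unbiased on deterministic tasks. Keeping success near one requires $\omega\le(\kappa^*+o(1))\beta$.

The next result shows that failure does not require a specially designed task.

**Theorem 2.** *Fix $T,\gamma,m$ and a pure-noise answer task with nonuniform $(w_f)$. Run (4) with $\kappa=\kappa_{\rm BARS}$.*

*(i) There is $\mu>0$, independent of $\beta$, such that for all sufficiently small $\beta$,*
$$\liminf_{t\to\infty}\frac1t\int_0^t(1-S(s))\,ds\ge\mu.$$

*(ii) Suppose there are two feedback values, and let $f$ be the rarer one. There is $p_\infty\in(0,1)$, the root of (11), such that*
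$$\lim_{\beta\to0}\limsup_{t\to\infty}|p_f(t)-p_\infty|=0,\qquad \liminf_{\beta\to0}\liminf_{t\to\infty}\beta\|\nabla L(\theta(t))\|>0.$$
*For fixed feedback probabilities, $p_\infty/\rho\to e^{-c}$ as $\rho\to0$.*

On a hard question and for small $\beta$, the trained agent thus does worse after the rarer coin outcome than the untrained reference model.

## 6 AN INSTANCE AT THE REPORTED HYPERPARAMETERS

We now restore sampling and the DPO loss. Start from $\theta_0=0$ and $\pi_0=\pi_{\rm ref}$. At iteration $k$, draw a fixed number of groups from $\pi_k$, average (2) and (3) over them, and set
$$\pi_{k+1}=\pi_{r_{\theta_k}},\qquad\theta_{k+1}=\theta_k-\alpha(\hat g_{\rm ce}+\lambda\hat g_{\rm dpo}).\tag{5}$$
This is Algorithm 1 of BARS with its estimator replaced by that of Algorithm 2.

**Theorem 3.** *Let $T=2$, $\gamma=0.999$, $\beta=0.005$, $\lambda=0.1$ and $m=8$. There is a pure-noise answer task on which $\pi_1$ has success rate above $1-10^{-80}$ and the following holds. For every $\alpha_0>0$ and every fixed batch size, run (5) with $\alpha=\alpha_0/\sqrt K$. There is a constant $C$ such that, with probability tending to one as $K\to\infty$, every $\pi_k$ with $C\sqrt K\le k\le K$ has success rate below $0.35$.*

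By Proposition 1(ii), deleting the indirect terms keeps success above $1-10^{-80}$ for all $k\ge1$ on the same task. All proofs are in Appendix A.

## 7 CONCLUSION

On tabular answer tasks with an exact lower level, we determined the leading-order worst-case success rate of the mean CE update as a function of the weight on its indirect term. Safety requires a weight of order one, whereas recovering the hypergradient requires a weight of order $1/\beta$.

Conditioning on the feedback resolves this conflict on these tasks. Draw a second answer after the same feedback, with total reward $z'$. Then $\nabla l+l(\nabla z-\nabla z')/(c\beta)$ is unbiased for $\nabla L$, so Proposition 1(i) applies to its mean dynamics. This is the conditioning that the practical BARS estimator drops.

## A PROOFS

### A.1 Preliminary results

We omit the subscript $f$ when it is clear. Since $\partial z^+/\partial\theta_f=1-q$ and $\partial z^-/\partial\theta_f=-q$, equation (4) reads $\dot\theta_f=-w_fG_f$, where
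$$G_f=p(1-q)A_f-(1-p)qB_f=p(1-q)(A_f-\epsilon_fB_f),\tag{6}$$
$$A_f=\kappa(l^+-L)-\sigma(-z^+),\qquad B_f=\kappa(l^--L)+\sigma(z^-),\qquad\epsilon_f=e^{\theta_f-u_f}.$$
Both $pl^+$ and $l^-$ are bounded. The field is therefore smooth and bounded, and solutions exist for all time. The factor $\epsilon_f$ decreases in $\theta_f$ and equals one at $\theta^\dagger=-c/(1-c\beta)$.

We use three facts.

- **(F1)** $l^+$ decreases and $l^-$ decreases in $\theta_f$. In particular, $\theta_f\le0$ implies $l^+\ge l_0$ and $l^-\ge\log2>l_0$.
- **(F2)** If $l^+\le l^-$ and $(1-\epsilon_f)A_f\le0$, then $\dot\theta_f>0$. Indeed, $B_f>A_f$, so $A_f-\epsilon_fB_f<(1-\epsilon_f)A_f$.
- **(F3)** The function $(1-e^{-l})/l$ decreases, and $\sigma(-z^+)=1-e^{-l^+}$. Hence $\kappa^*>1/(2\log2)$, and $\sigma(-z^+)\le\kappa^*l^+$ when $\theta_f\le0$.

### A.2 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Differentiation gives
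$$\frac{\partial_fL}{w_f}=-p(1-q)\sigma(-z^+)-(1-p)q\,\sigma(z^-)+\frac{p(1-p)}{c\beta}(l^+-l^-).\tag{7}$$
This is negative at $\theta_f=0$, so the exact flow keeps every coordinate nonnegative. In (ii), every $\nabla l_j$ and $\nabla d_{ii'}$ is coordinatewise nonpositive, so no coordinate ever decreases. Finally, $p_f$ increases in $\theta_f$. ∎

*Proof of Proposition 2.* Fix an answer task and a parameter $\bar\theta$. Let
$$Z_f=\rho_fe^{z_f^+/\beta}+(1-\rho_f)e^{z_f^-/\beta},$$
evaluated at $\bar\theta$. Build a deterministic task in which the agent chooses $f$ at the first turn. Give this action probability $\nu_f\propto w_f/Z_f$ under $\pi_{\rm ref}$ and under every $\pi_\theta$, so its reward is identically zero. Keep the later turns unchanged.

In a deterministic undiscounted task, the optimal trajectory law is the reference law tilted by $e^{z/\beta}$. At $\bar\theta$ it therefore chooses $f$ with probability $w_f$, and the estimator's input has the same law in both tasks. The score of the tilted law is $(\nabla z-E\nabla z)/\beta$, so the indirect term of the deterministic task is $\operatorname{Cov}(l,\nabla z)/\beta$. The hypothesis now gives (4) at $\bar\theta$. ∎

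### A.3 Proof of Theorem 1 (guarantee)

Fix $\zeta\in(0,c]$, and let $b_f\le0$ be the value of $\theta_f$ at which $z_f^+=\zeta$. Viewing $p_f$ as a function of $\theta_f$, define
$$\psi_f=\frac{p_f(\min\{\theta_f,0\})}{p_f(0)},\qquad\Psi=\sum_{f:\theta_f\ge b_f}w_f\psi_f,\qquad\Psi^\circ=\sum_{f:\theta_f>b_f}w_f\psi_f.$$
Then $S\ge\Psi\min_fp_f(0)$.

**Lemma 1.** *Let $W\in(0,1]$. Suppose that $\Psi^\circ\le W$ implies $A_f\le0$ for every $f$ with $\theta_f\in[b_f,0]$. Then $\Psi\ge W$ at all times.*

*Proof.* On $[b_f,0]$ we have $z^+>0$ and $z^-\ge0$, so $l^+\le l^-$. If $b_f\le\theta^\dagger$, then (F2) gives $\dot\theta_f>0$ at $\theta^\dagger$, so $\theta_f$ never falls below $\theta^\dagger$. Along the solution, $\theta_f\ge b_f$ therefore always implies $\epsilon_f\le1$.

Initially $\Psi=1$. Suppose $t_0=\inf\{t:\Psi(t)<W\}$ is finite. Since $\Psi$ is upper semicontinuous, $\Psi(t_0)\ge W$.

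If $\Psi^\circ(t_0)>W$, lower semicontinuity gives $\Psi\ge\Psi^\circ>W$ near $t_0$. Otherwise, (F2) shows that every coordinate in $[b_f,0]$ has positive velocity at $t_0$. Positive coordinates remain positive for a short time, so $\Psi(t)\ge\Psi(t_0)$ just after $t_0$. Both cases contradict the definition of $t_0$. ∎

**Step 1: the first barrier.** Take $\zeta=c$, so that $b_f=0$. By (F1), $L\ge(1-\Psi^\circ)l_0$. At $\theta_f=0$ this gives $A_f\le\kappa\Psi^\circ l_0-\sigma(-c)$. Lemma 1 yields, for every $\beta\in(0,1)$,
$$\sum_{f:\theta_f(t)\ge0}w_f\ge\min\{1,\kappa^*/\kappa\}.\tag{8}$$
This proves the last sentence of the theorem. By (F3), the first term in the maximum defining $R$ dominates for all $\kappa<1$ once $\beta$ is small. It remains to treat the second term for $\kappa\ge1$.

**Step 2: the second barrier.** Write $\Lambda=\log(1/\beta)$. All asymptotic estimates in A.3 and A.4 are uniform in $\kappa$. Take
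$$\zeta=c\beta\log\frac1{3\beta\Lambda}=(1-o(1))c\beta\Lambda,$$
which lies in $(0,c/2]$ for small $\beta$.

Suppose $z_f^+\le\zeta$, and put $r=\rho_f/(1-\rho_f)$. Then $q_f\le\rho_fe^{-c/2}$, so
$$e^{z_f^-}\ge1+r(1-e^{-c/2})\ge1+rc/3.$$
By (1) and Bernoulli's inequality,
$$p_f\le r\,e^{(z_f^+-z_f^-)/(c\beta)}\le\frac{r\,e^{\zeta/(c\beta)}}{1+r/(3\beta)}\le\frac1\Lambda.$$
Convexity gives $l^+\ge\log2-\zeta/2$, and $l^-\ge\log2$ by (F1). Hence $L_f\ge\log2-\zeta/(2\Lambda)\ge\log2-\beta$.

If instead $z_f^+>\zeta$, then $L_f\ge(1-\psi_f)\log2$. For $\theta_f\le0$ this follows from (F1) and $\psi_f\ge p_f$, and for $\theta_f>0$ we have $\psi_f=1$. Summing over $f$ gives
$$L\ge(1-\Psi^\circ)\log2-\beta.$$

The function $H(z)=\log(1+e^{-z})-\sigma(-z)/\kappa$ decreases when $\kappa\ge1$. Thus $A_f/\kappa\le H(\zeta)-L$ whenever $\theta_f\ge b_f$. Lemma 1 applies with $W$ equal to the minimum of one and
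$$\frac{\log2-H(\zeta)-\beta}{\log2}=(1-o(1))\frac{c\beta\Lambda+1/\kappa}{2\log2}.$$
Together with (8), this proves (i). ∎

### A.4 Proof of Theorem 1 (collapse)

Consider a pure-noise task with $e^{-1/(2\beta)}\le\rho\le1/10$. One *common* feedback value has probability $w$, and each of $N$ *rare* values has probability $(1-w)/N$. Call their coordinates $x$ and $y_1,\dots,y_N$, and use these letters as subscripts too. Under mean dynamics, symmetry keeps all $y_i$ equal to one number $y$. Put $a=-\operatorname{logit}\rho$, so that $q_x=1/2$ at $x=a$.

**Lemma 2.**

*(i) If $x\in[0,a]$ and all $y_i\le x$, then $l_x^+\le l_x^-$ and $l_x^+\le L$.*

*(ii) If $x\ge a$, then $l_x^+\le2\rho$ and $L_x\le3\rho$.*

*(iii) If $x\ge a$ and all $y_i=y\in[-c,0]$, then at a rare value $\epsilon\le e^{-u}$, $1-p\le e^{-u}/\rho$, and*
$$l^+\ge\log2-\frac{c\beta u}2-\rho,\qquad0\le l^--l^+\le\frac{c\beta u}2+3\rho,$$
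$$\Delta:=(1-p)(l^--l^+)\le\frac{c\beta}2\log\frac1\rho+3\rho,\qquad l^+-L\ge wl^+-3\rho-(1-w)\Delta.$$

*Proof.* (i) For a coordinate in $[0,a]$,
$$z^++z^-=c+\log\frac{q(1-q)}{\rho(1-\rho)}>0,$$
so $l^+\le l^-$. Together with (F1), this makes $l_x^+$ the smallest of all losses.

(ii) We have $l_x^+\le e^{-z_x^+}\le2\rho$, $l_x^-\le\log2$ and $1-p_x\le e^{-1/\beta}/\rho\le\rho$.

(iii) The first two bounds follow from the definitions. The next two follow from $0\le z^-\le2\rho$, $z^+=c\beta u+z^-\ge0$, $l^+\ge\log2-z^+/2$ and $l^-\le\log2+z^-$. For $\Delta$, use $u\min\{1,e^{-u}/\rho\}\le\log(1/\rho)$. Finally, $l^+-L=w(l^+-L_x)-(1-w)\Delta$. ∎

**Lemma 3.** *Let $b<0$. Consider $\dot x=X(x,y)$, $\dot y=Y(x,y)/N$ started at the origin. Suppose $X,Y$ are independent of $N$, and bounded and Lipschitz on each set where both coordinates are bounded below. Assume that*

*(a) $X(x,0)>0$ for $x\in[0,a]$;*

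*(b) $X(a,y)>0$ for $y\in[b,0]$;*

*(c) $\sup\{Y(x,y):x\ge a,\ y\in[b,0]\}<0$.*

*Then, for large $N$, the solution crosses $y=b$ downward at a point with $x>a$, and $x\ge0$ until that time.*

*Proof.* Choose $\eta\in(0,|b|)$ such that $X\ge\eta$ on $[0,a]\times[-\eta,\eta]$ and such that (b) and (c) extend to $y\in[b,\eta]$. For large $N$, the coordinate $x$ reaches $a$ by time $a/\eta$, while $|y|=O(1/N)<\eta$. Afterwards, (b) keeps $x>a$ and (c) drives $y$ through $b$. ∎

We prove Theorem 1(ii) with the bound $(1+\xi+o(1))R$. This suffices after halving $\xi$.

Take $\rho=\beta$. If $(1+\xi)R\ge1$, there is nothing to prove. Otherwise put $w=(1+\xi)R$, and note that $1/\kappa=O(R)$ and $\beta\sqrt\Lambda=o(R)$. Let $b\in(-c,0)$ be the coordinate value at which $u=\frac12\log\Lambda$.

Lemma 2(i) and (F2) give (a), and they give (b) for all $y\le0$. For (c), let $x\ge a$ and $y\in[b,0]$. At a rare value,
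$$A/\kappa\ge wl^+-\sigma(-z^+)/\kappa-\Delta-3\beta.$$
If $u\ge2\Lambda$, then $\Delta\le e^{\Lambda-u}(c\beta u/2+3\beta)=O(\beta)$. By (F3),
$$A/\kappa\ge l^+(w-\kappa^*/\kappa)-O(\beta)\ge(\xi l_0-o(1))R.$$
If $u\le2\Lambda$, then $l^+\ge\log2-o(1)$ and $\sigma(-z^+)\le1/2$. Hence
$$A/\kappa\ge w(\log2-o(1))-\frac{1/\kappa+c\beta\Lambda}2-O(\beta)\ge(\xi\log2-o(1))R.$$
In both cases $\epsilon\le\Lambda^{-1/2}$ and
$$\epsilon(B-A)/\kappa\le e^{-u}\big(c\beta u/2+3\beta+2/\kappa\big)=o(R).$$
Thus $A-\epsilon B=(1-\epsilon)A-\epsilon(B-A)\ge\kappa\xi l_0R/2$ for small $\beta$, which proves (c).

By Lemma 3, for large $N$ the solution enters $\{x\ge a,\ y\le b\}$. The field points inward on both faces, so it stays there. In this region,
$$S\le w+2\beta\sqrt\Lambda=(1+\xi+o(1))R.\qquad∎$$

### A.5 Proof of Theorem 2

Here $\kappa\beta$ is fixed. The letters $\mu$ and $C$ denote positive constants that do not depend on $\beta$ and may change from line to line. Write $F=1-S$.

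**Step 1: bounded losses.** Suppose the smallest coordinate is $\theta_f=-2c$. Every $l_g^-$ is then at most $l_f^-$. Since $z^+>0$ at coordinate value $-c$, we also have $l_g^+\le\log2\le l_f^-$ whenever $\theta_g\ge-c-\mu$. For the remaining $g$, the loss $l_g^+$ is bounded and $p_g$ is exponentially small in $1/\beta$.

It follows that $B_f\ge1/2-o(1)$. Since $A_f=O(\kappa)$ and $\epsilon_f=e^{1/\beta-2c}$, we get $\dot\theta_f>0$. All coordinates therefore stay above $-2c$, and all losses are bounded independently of $\beta$.

**Step 2: a variance inequality.** Define
$$\bar l=\sum_fw_fl_f^+,\qquad v^2=\sum_fw_f(l_f^+-\bar l)^2,\qquad l_\infty=\log(1+\rho e^{-c}).$$
Using $1-p_f\le F/w_f$ in (6) gives
$$G_f/\kappa=(1-q_f)(l_f^+-\bar l)+O(F+1/\kappa).\tag{9}$$
Also $\frac d{dt}l_f^+=w_f\sigma(-z_f^+)(1-q_f)G_f$. The factor $\sigma(-z_f^+)$ is bounded below because $z_f^+\le c+\log(1/\rho)$.

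Let $g$ index the smallest coordinate. Then $l_g^+-\bar l\ge v\min_fw_f$ and $v\le l_g^+-l_\infty\le C(1-q_g)$. Differentiate $v^2$, use (9), and keep only index $g$ among the nonnegative main terms. For $v>0$ this gives
$$\dot v/\kappa\ge\mu(1-q_g)^2v-C(F+1/\kappa),\qquad1-q_g\ge\mu v.\tag{10}$$

**Step 3: leaving the origin.** In the cube $\|\theta\|_\infty\le c/2$, the failure rate $F$ is exponentially small and $1-q_g\ge\mu$. By (9) and (10), there is a constant $M$ such that, in this cube,
$$v\ge M/\kappa\quad\Longrightarrow\quad\dot v\ge\mu\kappa v\ \text{ and }\ \|\dot\theta\|_\infty\le C\dot v.$$

Put $\Theta(s)=\kappa\theta(s/\kappa)$, $\mathbf w=(w_f)$ and $\chi=(1-\rho)\sigma(-c)$. As $\beta\to0$, the field for $\Theta$ converges uniformly on bounded sets to that of
$$\Theta'=\chi\big[\mathbf w+(1-\rho)\Sigma\Theta\big],\qquad\Sigma=\operatorname{diag}(\mathbf w)-\mathbf w\mathbf w^\top.$$
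By Gronwall's inequality, solutions converge on bounded time intervals. Moreover, $\kappa v$ converges to $\chi$ times the $\mathbf w$-weighted standard deviation of $\Theta$.

The matrix $\Sigma$ is positive semidefinite, and its kernel consists of the constant vectors. Since $\mathbf w$ is not constant, this standard deviation tends to infinity with $s$. For small $\beta$ we therefore reach $v>M/\kappa$ while $\theta=O(1/\kappa)$. From then on, $v$ grows exponentially until $\theta$ leaves the cube. At the exit time $v\ge\mu$, because $\|\dot\theta\|_\infty\le C\dot v$.

**Step 4: persistence.** By (8), some coordinate is always nonnegative. If another is at most $-c/2$, then $v\ge\mu$. Choose $v_0>0$ below this constant and the exit value in Step 3.

Whenever $v=v_0$, all coordinates exceed $-c/2$. Then $F=o(1)$, and (10) gives $\dot v>0$. Thus $v\ge v_0$ forever after the exit time, and
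$$\dot v/\kappa\ge\mu v_0^3-C(F+1/\kappa).$$
Since $v$ is bounded, averaging over time proves (i).

**Step 5: a biased coin.** Let $x$ be the coordinate with probability $w>1/2$, and let $y$ be the other. In the linear system of Step 3, $\Theta_x>\Theta_y$ at positive times. Since $v$ does not vanish afterwards, $x>y$ persists. After the exit time, we therefore have $x\ge0$ and $l_y^+-l_x^+\ge v_0$.

We claim that $L_y-l_x^+\ge\mu$. If $y\ge-c/2$, then $L_y=l_y^++o(1)$. Otherwise, both losses at $y$ exceed $l_0\ge l_x^+$ by a constant. This proves the claim.

Since $L_x=l_x^++o(1)$, we get $A_x\le-\mu\kappa$, while $\epsilon_xB_x=o(1)$. Hence $\dot x\ge\mu\kappa(1-q_x)$. It follows that $x\to\infty$ and $L_x\to l_\infty$.

By Step 1 and (10), $q_y$ stays bounded away from zero and one. For $p_y\ge1-\eta$, equation (6) gives
$$G_y/\kappa=(1-q_y)w(l_y^+-l_x^+)+O(\eta)+o(1).$$
For $p_y\le\eta$, we have $y<0$ and
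$$G_y/\kappa=-q_yw(l_y^--l_x^+)+O(\eta)+o(1).$$
For small fixed $\eta$ and small $\beta$, these are respectively positive and negative, and bounded away from zero.

For $p_y=p\in[\eta,1-\eta]$, equation (1) gives $y=-c+O(\beta)$. As $t\to\infty$ and then $\beta\to0$, the quantity $G_y/\kappa$ is uniformly approximated by
$$P(p)=p(1-q)\big(l^+-\mathcal L(p)\big)-(1-p)q\big(l^--\mathcal L(p)\big),\tag{11}$$
$$\mathcal L(p)=wl_\infty+(1-w)\big(pl^++(1-p)l^-\big).$$
Here $q$ and $l^\pm$ are evaluated at coordinate value $-c$.

The polynomial $P$ has degree at most two and satisfies $P(0)<0<P(1)$. It therefore has exactly one root $p_\infty$ in $(0,1)$. Because $p_y$ increases in $y$, the signs above force $p_y$ into any prescribed neighborhood of $p_\infty$, and keep it there, when $\beta$ is small.

At coordinate value $-c$ we have $l^--l^+=z^->0$. Equation (7) then gives $|\partial_yL|\ge\mu/\beta$ at all large times.

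Finally, as $\rho\to0$, both $l^\pm-\mathcal L(p)$ tend to $w\log2$ uniformly in $p$. By (11), the odds of $p_\infty$ are asymptotic to the odds of $q$, which equal $e^{-c}\rho/(1-\rho)$. ∎

### A.6 Proof of Theorem 3

Use the task of A.4 with $\rho=10^{-5}$ and $w=1/3$. Here $400\le\kappa_0\le401$, $c\beta\le0.005$ and $l_0>0.313$. The policy $\pi_1$ fails with probability at most $10^5e^{-200}<10^{-80}$.

**Step 1: the mean field.** Write the estimator of one group as $\frac{\kappa_0}m\sum_jJ_j\nabla z_j$, where
$$J_j=\frac1{\kappa_0}\frac{dl_j}{dz_j}+l_j-\frac1m\sum_il_i+\lambda D_j.$$
If all outcomes in the group agree, then $D_j=0$. Otherwise (3) gives
$$D_j=\frac m{n_+n_-}\sum_{\text{pairs containing }j}\Big(d\mp\frac{1-e^{-d}}{\kappa_0}\Big)-2\bar d.$$
Here $d$ is the loss of the pair, $\bar d$ is the average pair loss, and the minus sign applies when $j$ succeeds.

Let $J_f^\pm$ be the mean of $J_1$ given that rollout 1 has feedback $f$ and answer $\pm$. Coordinate $f$ of the mean descent direction is
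$$-\kappa_0w_fp_f(1-q_f)\big(J_f^+-\epsilon_fJ_f^-\big).$$
On the plane where all $y_i$ agree, this field has the form required by Lemma 3.

Suppose all $u_f\ge-7$. Then $z^+\ge-0.035$ and $z^-\le2\rho$, so every CE loss and pair loss is at most $0.711$. Since $1-e^{-d}\le d$, we have $-2(0.711)\le D_j\le8.02(0.711)$. Consequently,
$$|J_f^\pm|\le1.2,\qquad J_f^\pm\ge\tfrac78(l_f^\pm-L)-0.0025-0.1422\,Q,\tag{12}$$
where $Q\le1$ is the conditional probability that the group contains both outcomes.

**Step 2: signs of the field.** Let $b$ be the coordinate value at which $u=7$. Define the box
$$\mathcal B=\{x\ge a,\ |u_{y_i}|\le7\text{ for all }i\}.$$

(a) *Let $x\in[0,a]$ and all $y_i=0$.* Lemma 2(i) gives $l_x^+\le L$. Also $\sigma(-z_x^+)>10^{-6}$, and each rollout fails with probability below $10^{-80}$. Thus $J_x^+<-10^{-9}$. Since $\epsilon_x\le e^{-200}$, the coordinate $x$ increases.

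(b) *Let $x=a$, all $y_i\le0$ and all $u_{y_i}\ge-7$.* Then $L\ge\frac23l_0>0.208$ and $l_x^+\le2\rho$. Every pair containing a common success has loss at most $3\rho$, so such a success has $D_j\le24\rho$. Hence $J_x^+<-0.18$, and $x$ increases.

(c) *Let $x\ge a$ and all $y_i=y\in[b,0]$.* Lemma 2(iii) gives $\Delta\le0.029$ and $l_y^+-L\ge l_y^+/3-0.02$. If $u\le20$, then $l_y^+\ge0.64$. If $u\ge20$, then $l_y^+\ge0.313$, and $Q\le0.0015$ conditional on a success. In both cases (12) gives $J_y^+>0.02$. Since $\epsilon_y<0.001$, the coordinate $y$ decreases.

(d) *Let $\theta\in\mathcal B$.* Both losses at every rare value are at least $0.675$, while $L\le\rho+\frac23(0.711)<0.475$. Thus $J_{y_i}^\pm\in[0.03,1.2]$. On the face $u_{y_i}=7$ we have $\epsilon_{y_i}<0.001$, so $y_i$ decreases. On the face $u_{y_i}=-7$ we have $\epsilon_{y_i}>300$, so $y_i$ increases.

By (a)–(c) and Lemma 3, we can fix $N$ so that the mean solution is in the interior of $\mathcal B$ at some time $t_1$. By (b) and (d), the inward component of the field is bounded away from zero on every face. In $\mathcal B$, each $p_{y_i}<0.011$, so $S<0.35$.

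**Step 3: sampling.** On $\{u_f\ge-8\text{ for all }f\}$, the sampled estimator is bounded and the mean field is Lipschitz. We stop the process if it leaves this set.

Iteration zero moves $\theta$ by $O(\alpha)$. At iteration $k\ge1$, the rollouts come from $\pi_{r_{\theta_{k-1}}}$, so the conditional mean direction differs from the field at $\theta_k$ by $O(\alpha)$. Doob's inequality bounds the accumulated noise over $\lceil t_1/\alpha\rceil$ steps by $O(\sqrt\alpha)$ in probability. By the discrete Gronwall inequality, with probability tending to one the process has not stopped, and $\theta_{\lceil t_1/\alpha\rceil}$ converges in probability to $\theta(t_1)$.

Choose $\eta>0$ so that $\theta(t_1)$ is farther than $\eta$ from every face, and so that the inward drift is at least $\eta$ at points of $\mathcal B$ within $\eta$ of a face. For small $\alpha$, any later exit requires a run of $n$ steps, all started in one such strip, with net outward movement at least $\eta/2$. The martingale noise in that run must total at least $\eta(1+n\alpha)/2$.

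By Azuma's inequality, this has probability at most
$$\exp\Big(-\frac{\eta^2(1+n\alpha)^2}{Cn\alpha^2}\Big)\le\exp\Big(-\frac{4\eta^2}{C\alpha}\Big).$$
There are at most $K^2$ runs and $2N+1$ faces. Since $\alpha=\alpha_0/\sqrt K$, the union bound tends to zero. With probability tending to one, $\theta_k\in\mathcal B$ for all $\lceil t_1/\alpha\rceil\le k\le K$, which proves the theorem. ∎

## B LIMITATIONS

The guarantee in Theorem 1(i) is for answer tasks, and richer tasks may behave worse. The collapse results use a reward model with a separate parameter for each feedback value. We do not quantify the number of rare values or the time to collapse, so Theorem 3 makes no claim about the reported budget of 450 iterations. Theorems 1 and 2 concern mean dynamics without the DPO loss. We do not analyze AdamW, PPO or GRPO steps, or shared neural parameters. Our results are therefore consistent with the empirical gains reported for BARS and with its theorem for the idealized estimator.
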